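# Polygonal State Constraints for the Double Integrator: Exact Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Kolmanovsky solve the minimum-norm problem for the double integrator with bilateral state constraints by replacing the constraints with piecewise linear functions. They prove convergence without a rate. We determine the rate for real analytic constraints, strictly feasible endpoints, and interpolation on a uniform grid of step $h$. The $L^2$ error of the control, maximized over translations of the grid, is either $O(h^2)$ or of exact order $h^{2-1/j}$, where the positive integer $j$ can be read from the solution. Each of the orders $1,3/2,5/3,7/4,\dots$ occurs for polynomial constraints. For $j\ge3$, the error concentrates in layers at inflection points of the constraints, and we find its asymptotic constant. We also construct constraints for which no piecewise linear approximation, chosen before the boundary data, is better than first order. Piecewise cubic approximation of $C^4$ constraints gives order two, which is in general best possible.

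**Key Words.** Double integrators, state constraints, piecewise linear approximations, orders of convergence, lower bounds, internal layers.

## 1. Introduction

Let $g<f$ be continuous on $[a,b]$, and let $\|\cdot\|$ be the norm of $L^2[a,b]$. Our subject is the problem

$$\min\|u\|,\tag{1a}$$
$$\text{s.t. } x''=u,\quad x(a),\ x'(a),\ x(b),\ x'(b)\text{ prescribed},\tag{1b}$$
$$g(t)\le x(t)\le f(t),\quad t\in[a,b].\tag{1c}$$

Throughout, the prescribed values $x(a),x(b)$ satisfy (1c) strictly, and $(x,u)$ denotes the unique solution. Dontchev and Kolmanovsky (Ref. 1) choose continuous piecewise linear approximations $e,d$ of $g,f$ and pass to the problem

$$\min\|u\|,\quad\text{s.t. (1b) and } e(t)\le x(t)\le d(t),\quad t\in[a,b].\tag{2}$$

Its solution $(\hat x,\hat u)$ has a piecewise cubic output, which leads to a finite-dimensional convex program; see also Refs. 2–3. Theorem 3.2 of Ref. 1 states that $\|\hat u-u\|\to0$ when $e\to g$ and $d\to f$ uniformly. We ask how far that theorem can be improved.

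By a *uniform grid* we mean the points of $t_0+h\mathbb Z$ in $(a,b)$, together with $a$ and $b$. When $e,d$ interpolate $g,f$ on such a grid, we write $(x_h,u_h)$ for the solution of (2), and set
$$E(h)=\sup_{t_0}\|u_h-u\|.$$

In Section 2, we attach an index $j\in\{1,2,\dots,\infty\}$ to every problem (1) with analytic constraints. The main result is that $E(h)$ has exact order $h^{2-1/j}$ if $j$ is finite, and is $O(h^2)$ otherwise. No assumption on the contact set or on strict complementarity is made. Section 3 treats $j=1,2$, and Section 4 treats $j\ge3$. Section 5 gives lower bounds for approximations that need not be interpolants. Section 6 shows that every index occurs.

The exponents beyond $3/2$ have a geometric source. An output following a concave lower constraint rests on the vertices of the polygon. Along a convex one, it rests near the midpoints of the edges. The polygon therefore acts like the constraint $g+h^2(g'')_+/8$. This function has a kink at each simple inflection point of $g$, which the output has to bridge. The resulting layer dominates the total error only in degenerate problems, but it is present whenever such a point lies inside a boundary arc on a noncubic constraint (Theorem 4.1).

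The best earlier information known to us is the bound $O(h)$ for $C^2$ constraints, which follows from the Hölder continuity of a projection with respect to the convex set (Ref. 4). First-order estimates are also known for the Euler scheme with first-order state constraints (Ref. 5) and for finite element approximations of the plate obstacle problem (Ref. 6). The exponent $3/2$ is familiar from quadratic elements for the membrane obstacle problem (Ref. 7). Refs. 5–7 discretize the unknown function, whereas (2) changes only the constraints. Our upper bounds start from the comparison argument of Falk (Ref. 8), and the localization uses cutoffs in the manner of Ref. 9.

## 2. Structure of the Solution

We write $C,c$ for positive constants independent of the grid. Estimates involving $h$ are for small $h$.

One-sided variations show that the distribution $\mu=u''$ is nonnegative on $\{x<f\}$ and nonpositive on $\{x>g\}$. Hence $\mu$ is a measure carried by the *contact set* $\{x=g\}\cup\{x=f\}$, which is compact in $(a,b)$, and $u$ is Lipschitz continuous. By convexity, these sign conditions are also sufficient for a feasible output to be optimal. The same facts hold for (2).

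A component of the contact set with positive length is a *subarc*. An atom of $\mu$, that is, a jump of $u'$, is a *corner*. We give definitions and arguments for the lower constraint, with the slack denoted by
$$s=x-g.$$
The upper constraint is handled by changing the sign of the output.

**Lemma 2.1.** If $g,f$ are real analytic on $[a,b]$, the contact set has finitely many components.

**Proof.** Cover $\{s=0\}$ by finitely many closed intervals on which $x<f$ and $g^{(4)}$ does not change sign. At every zero of $s$, we have $s'=0$ and $s''\ge0$.

Suppose that $g^{(4)}\le0$ on one of these intervals. Then $s''$ is convex there. If $s$ has three zeros, $s''$ has at least four and is therefore nonnegative. So the zeros of $s$ form an interval or number at most two.

Suppose that $g^{(4)}\ge0$. If $s$ were positive between two of its zeros, $s''$ would be concave there and nonnegative at both ends. Then $s$ would be convex between these zeros, which is impossible. So the zeros form an interval. □

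Thus $\mu$ consists of finitely many atoms, located at isolated contact points or ends of subarcs, and of the density $g^{(4)}$ or $f^{(4)}$ on the subarcs. For $\tau\in\operatorname{supp}\mu$ with $x(\tau)=g(\tau)$, define the *index* $j(\tau)$ as follows.

*Case 1.* If $\tau$ is a corner, $u(\tau)\ne g''(\tau)$, and $g''(\tau)\ne0$, then $j(\tau)=1$.

*Case 2.* If $\tau$ is a corner, $u(\tau)=g''(\tau)$, and $(g''(\tau),g'''(\tau))\ne(0,0)$, then $j(\tau)=2$.

*Case 3.* If $\tau$ is not a corner and $g''(\tau)=0\ne g'''(\tau)$, then $j(\tau)=m+3$, where $m\ge0$ is the order to which $g^{(4)}$ vanishes at $\tau$.

In Case 3, $\tau$ lies on a subarc and $g^{(4)}\not\equiv0$, so $m$ is finite. On the upper constraint, read $f$ for $g$. All remaining points of $[a,b]$ have index $\infty$. Only finitely many points have finite index. The *index of the problem* is $j=\min_\tau j(\tau)$.

**Theorem 2.1.** Let $g,f$ be real analytic on $[a,b]$.

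(i) If $j=1$ or $j=2$, then $ch^{2-1/j}\le E(h)\le Ch^{2-1/j}$.

(ii) If $3\le j<\infty$, then, uniformly in $t_0$,
$$\|u_h-u\|=(K+o(1))\,h^{2-1/j},$$
where $K>0$ is given by (14) below.

(iii) If $j=\infty$, then $E(h)\le Ch^2$. If, in addition, $u$ is not piecewise linear, then $\|u_h-u\|\ge ch^2$ for every $t_0$.

## 3. Convergence of Orders 1 and 3/2

We begin with Falk's argument in the form that we need.

**Lemma 3.1.** Let $z$ be a feasible output for (2), and put $\zeta=z-\hat x$. Let $\tilde u$ be a function such that $\tilde\mu=\tilde u''$ is a measure with compact support in $(a,b)$. Then
$$\|\zeta''\|^2\le\int\zeta\,d\tilde\mu+\|z''-\tilde u\|\,\|\zeta''\|.\tag{3}$$

**Proof.** Optimality gives $\langle\hat u,\zeta''\rangle\ge0$, so $\|\zeta''\|^2\le\langle z'',\zeta''\rangle$. Since $\zeta$ and $\zeta'$ vanish at $a,b$, we have $\langle\tilde u,\zeta''\rangle=\int\zeta\,d\tilde\mu$. □

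The standard Hölder estimate follows at once.

**Corollary 3.1.** If $e,d$ are continuous, $|e-g|\le\delta$, $|d-f|\le\delta$, and $\delta$ is small, then $\|\hat u-u\|\le C\delta^{1/2}$.

**Proof.** Take $\tilde u=u$ and $z=x+\delta\chi$, where $\chi\in C_c^\infty(a,b)$ equals $1$ near $\{x=g\}$ and $-1$ near $\{x=f\}$. Then $\zeta\le2\delta$ on the first set and $\zeta\ge-2\delta$ on the second. Apply (3). □

For the rest of this section and in Section 4, $g,f$ are analytic and $e,d$ are their interpolants on a uniform grid. Corollary 3.1 gives $E(h)\le Ch$. Put
$$\psi=h^2(g'')_+/8,$$
and let $Z$ be the finite set of simple zeros of $g''$. To each $t$ we assign points $t^-\le t\le t^+$ at distance $h$ from each other. They are consecutive midpoints of the grid if $g''(t)\ge0$, and consecutive nodes otherwise.

**Lemma 3.2.** On compact subintervals of $(a,b)$,
$$e-g\le\psi+C\min\{h^3,\ h^4+h^4/\operatorname{dist}(\cdot,Z)\}.\tag{4}$$
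At $t^\pm$, the function $\psi-(e-g)$ is $O(h^3)$, and it is $O(h^4)$ if $\operatorname{dist}(t,Z)>h$.

**Proof.** Let $\sigma$ be the offset of $t$ from the midpoint of its grid interval. Expansion of the divided difference in the interpolation remainder gives
$$(e-g)(t)=(h^2/4-\sigma^2)\,[\,g''(t)/2-\sigma g'''(t)/3+O(h^2)\,].\tag{5}$$
Hence $e-g\le\psi+Ch^3$. More precisely,
$$e-g\le\psi-\sigma^2g''/2+h^2|\sigma g'''|/12+Ch^4,\qquad\text{if } g''>0,$$
$$e-g\le(h^2/4)\,(-|g''|/2+h|g'''|/6+Ch^2)_+,\qquad\text{if } g''<0.$$
By Young's inequality, both bounds are at most $\psi+Ch^4(1+|g'''|^2/|g''|)$. The quotient is bounded near a multiple zero of $g''$, and is $O(1/|t-\tau|)$ near a simple zero $\tau$. This proves (4), the case of affine $g$ being trivial.

By (5), $\psi-(e-g)=O(h^4)$ at midpoints where $g''\ge0$ and at nodes where $g''\le0$. If $t^\pm$ is not such a point, there is an extra term $h^2|g''(t^\pm)|/8$, and $g''$ has a zero between $t$ and $t^\pm$. The extra term is then $O(h^3)$, and $O(h^4)$ if the zero is multiple. □

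If $\zeta\le z-e$, linear interpolation of $\zeta$ between $t^-$ and $t^+$ yields
$$\zeta(t)\le\max_\pm(z-e)(t^\pm)+h\int_{t-h}^{t+h}|\zeta''|.\tag{6}$$

We construct feasible outputs one component at a time. For each component $\Gamma$ of the contact set, fix a small neighborhood $N$, these neighborhoods being disjoint, and a cutoff $\chi_\Gamma\in C_c^\infty(N)$ equal to $1$ near $\Gamma$. Suppose that $\varphi_\Gamma\in H^2(N)$ satisfies
$$x+\varphi_\Gamma\ge e,\qquad|\varphi_\Gamma|+|\varphi_\Gamma'|\le Ch^2\quad\text{on }N.\tag{7}$$
Both slacks are bounded below away from the respective contact sets. Therefore
$$z=x+\sum\chi_\Gamma\varphi_\Gamma\tag{8}$$
is feasible for (2), and $z''=u+\sum\chi_\Gamma\varphi_\Gamma''+O(h^2)$.

**Theorem 3.1.** If $j\ge2$, then $E(h)\le Ch^{3/2}$.

**Proof.** There are three types of components.

*Type A: an isolated point which is not a corner.* Take $\varphi_\Gamma=Ch^2$. The measure $\mu$ vanishes on $N$.

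*Type B: an isolated corner $\tau$ with $s''(\tau)>0$.* Since $j\ge2$, we have $g''(\tau)=0$. Hence $|(e-g)'(t)|\le Ch(|t-\tau|+h)$. As $s(t)\ge c(t-\tau)^2$ on $N$,
$$(e-g)(t)-(e-g)(\tau)\le Ch(t-\tau)^2+Ch^2|t-\tau|\le s(t)+C_0h^4.$$
The constant $\varphi_\Gamma=(e-g)(\tau)+C_0h^4$ satisfies (7) and gives $\zeta(\tau)\le C_0h^4$.

*Type C: any other component.* Here $s''=0$ on $\Gamma$, so $s\le C\operatorname{dist}(\cdot,\Gamma)^3$. Take
$$\varphi_\Gamma=\frac{h^2}{16}\Big(g''+\sqrt{(g'')^2+h^2}\Big)+C_0h^3.$$
For large $C_0$, (7) follows from (4). Moreover, $\varphi_\Gamma=\psi+O(h^3)$ and
$$|\varphi_\Gamma''|\le Ch^2+h^4|g'''|^2\big((g'')^2+h^2\big)^{-3/2}.$$
The last term has $L^2$ norm $O(h^{3/2})$ near a simple zero of $g''$. Elsewhere it is $O(h^2)$, because $|g'''|^2\le C|g''|$. By (6) and Lemma 3.2,
$$\zeta\le Ch^3+Ch^{3/2}\|\zeta''\|\quad\text{on }\Gamma.$$

Thus $\|z''-u\|\le Ch^{3/2}$, and (3) with $\tilde u=u$ gives $\|\zeta''\|^2\le Ch^3+Ch^{3/2}\|\zeta''\|$. The result follows. □

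The lower bounds depend on the position of the corner in the grid.

**Theorem 3.2.** Let $j(\tau)\in\{1,2\}$. There is a nonempty open set $\Omega\subset\mathbb R$ with the following property. For every sequence of uniform grids with $h\to0$ and with nodes $\tau+\vartheta_hh$, where $\vartheta_h\to\vartheta\in\Omega$,
$$\liminf h^{-2+1/j(\tau)}\|u_h-u\|>0.$$
If the active constraint has nonzero second derivative at $\tau$, one can take $\Omega=\mathbb R\setminus\frac12\mathbb Z$.

**Proof.** Let $\tau=0$, $v=x_h-x$, and $\varepsilon=\|v''\|$. Suppose that $\varepsilon=o(h^{2-1/j(0)})$ along a subsequence. Then $\|v'\|_\infty=o(h)$. Near $0$, the measure $\mu_h=u_h''$ is nonnegative and carried by $\{x_h=e\}$. For every test function $\chi$,
$$\Big|\int\chi\,d(\mu_h-\mu)\Big|\le\varepsilon\|\chi''\|.\tag{9}$$
If $j(0)=2$, apply (9) to a bump of width $\rho h$ about $0$. For each fixed $\rho>0$, the right side tends to zero, while $\mu(\{0\})>0$. Hence,
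$$\text{if } j(0)=2,\text{ then } x_h(t_h)=e(t_h)\text{ for some }t_h=o(h).\tag{10}$$

First let $g''(0)\ne0$ and $\vartheta\notin\frac12\mathbb Z$. Let $p$ be the $1$-periodic function equal to $y(1-y)/2$ on $[0,1]$. By (5), locally uniformly in $y$,
$$h^{-2}[(x_h-e)(hy)-v(0)]\to\Phi(y):=s''(0)y^2/2-g''(0)p(y-\vartheta).$$
A point $t_h$ with $x_h(t_h)=e(t_h)$ minimizes $x_h-e$. So every finite limit of $t_h/h$ minimizes $\Phi$.

The periodic term of $\Phi$ is a strictly increasing function of $\operatorname{dist}(y,\Lambda)$, where $\Lambda=\vartheta+\mathbb Z$ if $g''(0)<0$, and $\Lambda=\vartheta+\frac12+\mathbb Z$ if $g''(0)>0$. The point $y_0\in\Lambda$ nearest to $0$ satisfies $0<|y_0|<1/2$. After a reversal of time, $y_0>0$. Then $\Phi'(0)<0$, which contradicts (10) if $j(0)=2$.

If $j(0)=1$, then $s''(0)>0$. For $y<-y_0$, we have $\Phi(y)>\Phi(y_0)$. For $-y_0\le y<0$, we have $\Phi(y)>\Phi(-y)$, since $-y$ is closer to $\Lambda$. So all minimizers of $\Phi$ are positive. A contact point $t_h$ of $x_h$ in a small fixed neighborhood of $0$ satisfies $(x_h-e)(t_h)\le(x_h-e)(0)$, whence
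$$ct_h^2\le s(t_h)\le o(h)|t_h|+Ch^2.$$
Thus $t_h=O(h)$, and consequently all such points satisfy $t_h\ge ch$. Let $\chi\ge0$ be a fixed cutoff in this neighborhood, with $\chi(0)=1$. By (9),
$$\int\chi\,d\mu_h\to\mu(\{0\})>0,\qquad\int t\chi\,d\mu_h=O(\varepsilon)=o(h),$$
which is a contradiction.

It remains to treat $j(0)=2$ with $g''(0)=u(0)=0$. After a reversal of time, $\gamma=g'''(0)>0$. Let $0<\vartheta<1/2$. The point $t_h$ in (10) is interior to the grid interval ending at $\vartheta_hh$. Hence the tangent $\ell$ to $x_h$ at $t_h$ coincides with $e$ on that interval. The slope of $e$ jumps at $\vartheta_hh$ by $(\gamma\vartheta+o(1))h^2$. Therefore, at $t=2\vartheta_hh$,
$$(e-\ell)(t)=(\gamma\vartheta^2+o(1))h^3.$$
On the other hand,
$$(x_h-\ell)(t)=\int_{t_h}^t(t-\sigma)(u+v'')(\sigma)\,d\sigma\le(C_0\vartheta^3+o(1))h^3,$$
where $C_0$ depends only on the Lipschitz constant of $u$. This contradicts $x_h\ge e$ when $\vartheta<\gamma/C_0$. □

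Corollary 3.1 and Theorems 3.1–3.2 prove Theorem 2.1(i).

**Remark 3.1.** Suppose that $g''(\tau)\ne0$ and $\tau\ne(a+b)/2$. At least one of the partitions of $[a,b]$ into $n$ and $n+1$ equal parts keeps $\tau$ at distance at least $ch$ from all nodes and midpoints. The lower bound then holds on that partition, for all large $n$.

**Remark 3.2.** The algorithm of Ref. 1 also imposes a margin $\epsilon$ at the nodes. Let $u_{h,\epsilon}$ be the resulting control. Mixing $x_h$ with a fixed strictly feasible output, with weight $C\epsilon$, produces this margin. Hence
$$\|u_{h,\epsilon}-u_h\|^2\le\|u_{h,\epsilon}\|^2-\|u_h\|^2\le C\epsilon.$$
So Theorem 2.1 also holds for $u_{h,\epsilon}$ when $\epsilon=o(h^4)$.

## 4. Layers at Inflection Points

We first describe the layer at a point $\tau$ of finite index $k=j(\tau)\ge3$. Translate $\tau$ to $0$ and, reversing time if necessary, let the subarc contain a right neighborhood of $0$. Then
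$$g''(t)=\gamma t+\beta t^{k-1}+O(|t|^k),\qquad\gamma\ne0,\quad\beta>0.$$
If $0$ is interior to the subarc, $g^{(4)}\ge0$ forces $k$ to be odd. If $0$ is its left end, then, as there is no corner, $x$ equals the cubic Taylor polynomial of $g$ just to the left of $0$. In this case, $s\ge0$ forces $k$ to be even.

Put $U(y)=y^{k-1}$ for odd $k$, and $U(y)=(y_+)^{k-1}$ for even $k$. Define $S$ by $S''=\beta(U-y^{k-1})$ and $S(0)=S'(0)=0$. Both $U$ and $S$ are convex, and
$$u(t)=\gamma t+\beta U(t)+O(|t|^k),\qquad s(t)=S(t)+O(|t|^{k+2}).\tag{11}$$

Let $\kappa=|\gamma|/8$. For odd $k$, define $r$ and $L>0$ by
$$r=1,\qquad 2\beta(k-1)L^k/k=\kappa.\tag{12}$$
For even $k$, define them by
$$\frac{(1+r)(2-r)}6=\frac{1+r^{k+1}}{k+1},\qquad\beta L^k\Big[\frac{1+r}2-\frac{1-r^k}k\Big]=\kappa.\tag{13}$$
The first equation in (13) has exactly one root in $(0,2)$: the difference of its two sides is concave, positive at $0$, and negative at $2$.

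Let $\ell$ be the chord of $U$ over $[-rL,L]$. The *profile* at $\tau$ is
$$P_\tau=\beta(\ell-U)\ \text{ on }[-rL,L],\qquad P_\tau=0\ \text{ elsewhere}.$$
The constant in Theorem 2.1(ii) is given by
$$K^2=\sum_{j(\tau)=j}\int P_\tau^2\,dy.\tag{14}$$
For a point of index $3$, the summand is
$$\int P_\tau^2\,dy=\frac4{15}\,|g^{(4)}(\tau)|^{1/3}\Big(\frac{3|g'''(\tau)|}{16}\Big)^{5/3}.\tag{15}$$

Along with Theorem 2.1(ii), we prove a local statement that holds whatever the index of the problem.

**Theorem 4.1.** Let $\Gamma$ be a compact interval in the interior of a subarc, on a constraint that is not a polynomial of degree at most $3$. Suppose that the ends of $\Gamma$ have infinite index, and let $k\ge3$ be the least index in $\Gamma$. If $k=\infty$, then $\|u_h-u\|_{L^2(\Gamma)}=O(h^2)$. Otherwise,
$$\|u_h-u\|_{L^2(\Gamma)}^2=\Big(\sum_{\tau\in\Gamma,\ j(\tau)=k}\int P_\tau^2\,dy+o(1)\Big)h^{4-2/k}.$$

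We need two lemmas.

**Lemma 4.1.** Define $\Theta$ by $\Theta''=P_\tau-\kappa\delta_0$ and $\Theta=0$ on $[L,\infty)$. Then $D=S+\Theta$ is nonnegative and vanishes at $-rL$ and $L$. On $(-\infty,-rL]$, the function $\Theta$ is affine, and it is zero if $k$ is odd.

**Proof.** On $[-rL,L]$, we have $D''=\beta(\ell-y^{k-1})-\kappa\delta_0$. Equations (12) and (13) say exactly that this measure has zero first moment and zero mass. Since $D(L)=D'(L)=0$, it follows that $D(-rL)=D'(-rL)=0$. On each side of $0$, $D''=P_\tau+S''\ge0$. Hence $D\ge0$. Finally, $\Theta''=0$ to the left of $-rL$, and $S=0$ for odd $k$. □

For each point $\tau$ of finite index $k\ge3$ under consideration, put $w=h^{2/k}$. In the local coordinate at $\tau$, let $I_\tau=[-rLw,Lw]$. Note that
$$h/w\to0,\qquad w^{2k-1}=h^4/w=h^{4-2/k}.$$
Let $\tilde u$ be obtained from $u$ by replacing it with its chord on each $I_\tau$. By (11),
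$$\tilde u-u=w^{k-1}P_\tau(t/w)+O(w^k)\quad\text{on }I_\tau.\tag{16}$$
The measure $\tilde\mu=\tilde u''$ arises from $\mu$ by moving the mass $\mu(I_\tau)=O(w^{k-2})$ to the two ends of $I_\tau$. It remains nonnegative near $\tau$, because $u$ is convex there.

We write $R$ for any nonnegative quantity of the form
$$O(h^4)+\sum_\tau o(h^{4-2/j(\tau)}),$$
the sum being over the points under consideration. In particular,
$$(h^{3/2}w^{k-2})^2=(h/w)^3w^{2k-1}\le R.\tag{17}$$

**Lemma 4.2.** Let $\Gamma$ be either a component of type C without points of index $2$, or an interval as in Theorem 4.1. Form $\tilde u$ and $R$ from the points of finite index in $\Gamma$. On a fixed small neighborhood $N$ of $\Gamma$, there is a function $\varphi\in H^2(N)$ satisfying (7) such that $z=x+\varphi$ obeys
$$\|z''-\tilde u\|_{L^2(N)}^2\le R,\qquad\int_{N'}\Delta\,d\tilde\mu\le R\tag{18}$$
for every fixed compact $N'\subset N$. Here $\Delta(t)=(z-e)(t)$ if $t$ is a corner of $u$, and $\Delta(t)=\max_\pm(z-e)(t^\pm)$ otherwise.

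**Proof.** At every corner in $\Gamma$, we have $g''=g'''=0$. If $\Gamma$ is a subarc and $g^{(4)}\equiv0$, its ends must be corners, so $g$ is affine. It follows in all cases that the points of finite index in $\Gamma$ are exactly those of $Z\cap\Gamma$. Choose $N$ so that its closure contains no other point of $Z$.

Fix $\chi_0\in C_c^\infty(-2,2)$ with $\chi_0\ge0$ and $\chi_0=1$ on $[-1,1]$. For each $\tau\in Z\cap\Gamma$, define, in its local coordinate,
$$\omega=w+h/w,\qquad W=w\,\omega^{-1/k},$$
$$\theta_\tau(t)=w^{k+1}\Theta(t/w),\qquad\eta_\tau(t)=\omega w^{k+1}\chi_0(t/W)+h^4/W.$$
Then $\omega\to0$, $W\to0$, and $W/w\to\infty$. With $C_0$ large, set
$$\theta=\sum\theta_\tau,\qquad\varphi=\psi+\theta+C_0\Big(h^4+\sum\eta_\tau\Big).$$
Since $\Theta$ is Lipschitz and $w^k=h^2$, both $\varphi$ and $\varphi'$ are $O(h^2)$.

*Feasibility.* By (11), for every fixed $M$,
$$s+\theta=w^{k+1}D(t/w)+O(w^{k+2}),\qquad|t|\le Mw.\tag{19}$$
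For large $M$, we have $s+\theta\ge0$ outside these windows. Indeed, $\theta$ vanishes there except on the free side of a point of even index. On that side, $|\theta|\le Cw^k|t|$ while $s\ge c|t|^{k+1}$.

For $|t|\le W$, (4) and Lemma 4.1 therefore give
$$e-g-(s+\theta+\psi)\le C(h^3+w^{k+2})=C\omega w^{k+1}.$$
Outside all the intervals $|t|\le W$, the left side is at most $Ch^4(1+\sum1/W)$. Hence $z\ge e$.

*First estimate in (18).* The distribution $\psi''$ is the sum of the atoms $\kappa h^2\delta_\tau$ and a function bounded by $Ch^2$. The atoms cancel against those of
$$\theta_\tau''=w^{k-1}P_\tau(t/w)-\kappa h^2\delta_\tau.$$
So $\varphi\in H^2(N)$, and (16) gives
$$\|z''-\tilde u\|_{L^2(N)}^2\le Ch^4+C\sum\big(w^{2k+1}+\omega^2w^{2k+2}W^{-3}\big)\le R.$$

*Second estimate in (18).* Write
$$z-e=(s+\theta)+[\psi-(e-g)]+C_0\Big(h^4+\sum\eta_\tau\Big).$$
The support of $\tilde\mu$ in $N$ stays at distance at least $cw>h$ from each $\tau\in Z\cap\Gamma$. So the bracket contributes $O(h^4)$, by Lemma 3.2 and, at corners, by (5). The constants $h^4/W$ are $o(h^4/w)$.

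The interval $|t|\le3W$ has $\tilde\mu$-mass $O(W^{k-2})$. Hence a term of size $O(\omega w^{k+1})$ on this interval contributes
$$O(\omega w^{k+1}W^{k-2})=O(\omega^{2/k}w^{2k-1})\le R.\tag{20}$$
This covers the remaining part of $\eta_\tau$.

The function $s+\theta$ vanishes at corners and on the part of the subarc outside the intervals $I_\tau$. If $t$ is within $h$ of an end of $I_\tau$, then $(s+\theta)(t^\pm)=O(\omega w^{k+1})$ by (19) and Lemma 4.1, so (20) applies. If $t$ is within $h$ of an end of the subarc not in $Z$, then $(s+\theta)(t^\pm)=O(h^3)$. Apart from corners, these points have total mass $O(h)$. □

**Proof of Theorem 2.1(ii) and of the upper bound in (iii).** Define $z$ by (8). Use Lemma 4.2 for components of type C, and the constants from the proof of Theorem 3.1 for types A and B. Then $\|z''-\tilde u\|^2\le R$.

Let $\zeta=z-x_h$. We estimate $\int\zeta\,d\tilde\mu$ by $\zeta\le z-e$ at corners of $u$, and by (6) elsewhere. The last term of (6) contributes at most $Ch^2\|\zeta''\|$ against the bounded density of $\tilde\mu$. Against the atoms at the ends of $I_\tau$, it contributes at most $Ch^{3/2}w^{k-2}\|\zeta''\|$. Thus (3), (17), and (18) give
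$$\|\zeta''\|^2\le R+R^{1/2}\|\zeta''\|.$$
Consequently $\|u_h-\tilde u\|^2\le R$. If $j$ is finite, (16) yields (ii). If $j=\infty$, then $\tilde u=u$ and $R=O(h^4)$. □

**Proof of Theorem 4.1.** Take $N$ and $z$ from Lemma 4.2, with $N$ inside the subarc, and put $\zeta=z-x_h$ on $N$. By Corollary 3.1, (16), and (18), $\zeta=O(h)$ in $H^2(N)$, hence also uniformly.

Choose $\sigma\in C_c^\infty(N)$ with $0\le\sigma\le1$ and $\sigma=1$ near $\Gamma$, such that $g^{(4)}>0$ on the closure $J$ of $\{0<\sigma<1\}$. This is possible because the zeros of $g^{(4)}$ are isolated. Put
$$\chi=\sigma^{12},\qquad A^2=\int\chi(\zeta'')^2,\qquad B^2=\int_J\sigma^8\zeta^2.$$
The output $x_h+\chi\zeta$ is feasible for (2). As in Lemma 3.1,
$$\langle\zeta'',(\chi\zeta)''\rangle\le\int\chi\zeta\,d\tilde\mu+R^{1/2}\|(\chi\zeta)''\|.$$
Integrating by parts and using $(\zeta')^2=(\zeta^2/2)''-\zeta\zeta''$, we obtain
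$$\langle\zeta'',(\chi\zeta)''\rangle=A^2+2\int\chi''\zeta\zeta''-\frac12\int\chi^{(4)}\zeta^2\ge A^2/2-CB^2.$$
The same identity gives $\|\chi'\zeta'\|^2\le C(AB+B^2)$, so $\|(\chi\zeta)''\|\le C(A+B)$. Since $\zeta=2\zeta_+-|\zeta|$, it follows that
$$A^2/4+\int\chi|\zeta|\,d\tilde\mu\le2\int\chi\zeta_+\,d\tilde\mu+CB^2+R.\tag{21}$$

On $J$, the density of $\tilde\mu$ is bounded below. Splitting $J$ according to whether $\sigma^4\ge Mh$, and using $|\zeta|\le Ch$, we find
$$B^2\le(C/M)\int\chi|\zeta|\,d\tilde\mu+CM^2h^4.$$
For a large fixed $M$, the first term is absorbed by the left side of (21).

Finally, $\chi$ varies by $O(h)$ over a distance $h$, and it equals $1$ near each $I_\tau$. Hence (6) and (18) give
$$\int\chi\zeta_+\,d\tilde\mu\le R+Ch^2\big(A+h\|\zeta''\|_{L^2(N)}\big)+CA\sum h^{3/2}w^{k-2}.$$
By (17) and (21), $A^2\le R$. Thus $\|u_h-\tilde u\|_{L^2(\Gamma)}^2\le R$, and (16) completes the proof. □

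## 5. Other Piecewise Linear and Piecewise Cubic Constraints

One might try to improve on first order by moving the nodes or by giving up interpolation. This fails if the same approximation is to serve for a range of boundary data.

On $[-1,1]$, let $g(t)=-t^2$ and $f(t)=2$. For $|\tau|\le1/2$, take the boundary data of
$$x_\tau(t)=-t^2+(t-\tau)^2/2+|t-\tau|^3/24.\tag{22}$$
This output is feasible, touches $g$ at $\tau$, and satisfies $x_\tau^{(4)}=\delta_\tau/2$. It therefore solves (1). Let $\hat x_\tau$ solve (2) with the same data.

**Theorem 5.1.** There is a constant $c>0$ with the following property. Let $e,d$ be any continuous piecewise linear functions with at most $n$ pieces, uniformly within $1/100$ of these $g,f$. Then
$$\|\hat x_\tau''-x_\tau''\|\ge c/n$$
for all $\tau\in[-1/2,1/2]$ outside a set of measure at most $1/2$.

**Proof.** Let $T$ be the set of $\tau$ for which the error is at most $\varepsilon$, where $\varepsilon$ is below a small absolute constant. For $\tau\in T$, the functions $\hat x_\tau$ and $x_\tau$ differ by at most $C\varepsilon$ in $C^1$. Hence $d$ is inactive, and $e$ can be active only in $[-3/4,3/4]$.

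In particular, $\hat x_\tau''$ is convex, so its value at $t$ is at most its mean over $[t-1/4,t+1/4]$. Since $x_\tau''\le-5/8$, this shows that $\hat x_\tau''<0$ on $[-3/4,3/4]$. Thus $\hat x_\tau$ meets $e$ only at nodes of $e$.

Apply (9) to $\chi$ and $t\chi$, with $\chi=1$ on $[-3/4,3/4]$. It follows that the nonnegative measure $\hat x_\tau^{(4)}$ is nonzero and has its center of mass within $C\varepsilon$ of $\tau$.

Now let $\tau,\tau'\in T$ with $\tau'-\tau\ge C_1\varepsilon$, where $C_1$ is a large absolute constant. The two centers of mass are distinct. Moreover, $(x_\tau-x_{\tau'})'\ge\tau'-\tau$, so $\hat x_\tau-\hat x_{\tau'}$ is strictly increasing. This difference is nonpositive at contacts of $\hat x_\tau$ and nonnegative at contacts of $\hat x_{\tau'}$. Hence no contact of $\hat x_\tau$ lies to the right of a contact of $\hat x_{\tau'}$.

Number the nodes from left to right, and add the numbers of the first and last contact nodes. This sum increases strictly from $\tau$ to $\tau'$, since otherwise both contact sets would be the same single node. So a $C_1\varepsilon$-separated subset of $T$ has at most $2n$ points, and $T$ is covered by intervals of total length $4C_1n\varepsilon$. Take $\varepsilon=c/n$. □

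Piecewise cubic constraints, proposed in Section 5 of Ref. 1, remove every loss of order found above. They do not go beyond order two.

**Theorem 5.2.** (i) If $g,f\in C^4[a,b]$ and $e,d$ are their cubic Hermite interpolants on any grid of mesh at most $h$, then $\|\hat u-u\|\le Ch^2$.

(ii) Let $g,f$ be analytic, and suppose that $u$ is not piecewise linear. There is a constant $c>0$ such that $\|\hat u-u\|\ge cn^{-2}$ for all continuous piecewise cubic $e<d$, on any grid with $n$ intervals, for which (2) is feasible.

**Proof.** Part (i) is Corollary 3.1 with $\delta=Ch^4$.

For (ii), we use the replacement argument of Ref. 1. Suppose that $\hat x$ meets $e$ at two interior points of a grid interval. Then $\hat x'=e'$ at both points. A cubic minimizes the cost for given Hermite data, so $\hat x=e$ between them. The same holds for $d$. Hence $\hat u$ is piecewise linear with at most $5n$ pieces.

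By Lemma 2.1, there is an interval on which $u$ is smooth and $|u''|\ge c$. On a subinterval of length $l$, the squared $L^2$ distance from $u$ to the affine functions is at least $cl^5$. The sum of these quantities over at most $5n$ pieces is at least $cn^{-4}$. □

Part (ii) contains the lower bound in Theorem 2.1(iii), whose proof is now complete.

## 6. Examples

In Examples 6.2 and 6.3, $f$ is any constant greater than $\max x$, and the boundary data are those of the given output $x$. Optimality follows from the sign of $x^{(4)}$.

**Example 6.1.** The output (22) has a corner at $\tau$, with $u(\tau)=-1$ and $g''(\tau)=-2$. Thus $j=1$, and $E(h)$ has exact order $h$.

**Example 6.2.** On $[-1,1]$, let
$$g=t^3+t^4,\qquad x=g+\rho^3-\rho^4,\qquad\rho=(|t|-1/4)_+.$$
The contact set is $[-1/4,1/4]$. The measure $\mu$ has density $24$ there, and an atom of mass $6$ at each end. Both ends have index $2$, so $E(h)$ has exact order $h^{3/2}$.

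The origin has index $3$. By Theorem 4.1 and (15),
$$\int_{-1/8}^{1/8}(u_h-u)^2\,dt=\Big(\frac{3^{8/3}}{20}+o(1)\Big)h^{10/3}.$$
On compact subintervals of $(-1/4,0)$ and $(0,1/4)$, the $L^2$ error is $O(h^2)$.

**Example 6.3.** Given $j\ge3$, let $g$ be a polynomial with
$$g^{(4)}(t)=t^{j-3}(1-t^2),\qquad g''(0)=0,\qquad g'''(0)=1.$$
For odd $j$, take $[a,b]=[-2,2]$ and $\Gamma=[-1,1]$. For even $j$, take $[a,b]=[-1,2]$ and $\Gamma=[0,1]$. Let $x=g$ on $\Gamma$, and continue $x$ on each side by the cubic Taylor polynomial of $g$ at the corresponding end of $\Gamma$.

Since $g^{(4)}<0$ on $(a,b)\setminus\Gamma$, we have $x>g$ outside $\Gamma$. Since $g^{(4)}\ge0$ on $\Gamma$, the output is optimal, and it has no corners. The inequality $|g''(t)-t|\le t^2/2$ shows that $0$ is the only zero of $g''$ in $\Gamma$. Its index is $j$. Therefore,
$$\|u_h-u\|=(K+o(1))\,h^{2-1/j},\qquad K>0.$$
Prescribing $g''(0)=1$ and $g'''(0)=0$ instead gives infinite index and exact order $h^2$.
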